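# A Flow-Balance Proof of the Convergence of Episodic Logit-Q Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the episodic logit-Q dynamics of Unlu and Sayin learn the optimal Q-function of a stochastic team, exactly under the frequent value update and approximately under the average value update. Within an episode, play enters and leaves every set of action profiles equally often, up to one. For a suitably chosen set, this balance forces the empirical frequencies to match the Gibbs distribution. One inequality then covers both the classical and the independent dynamics, with no ergodic theorem, mixing estimate or coupling. The original statement assumes only that the episode lengths diverge. We show that this gives the error bounds in probability, but not almost surely. We prove the almost sure bounds for precisely those schedules for which they hold in every game, including the quadratic schedule originally proposed.

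## I. INTRODUCTION

Stochastic games (SGs), which go back to Shapley [2], model agents whose actions determine both their current payoffs and the next state. Even with a common payoff, an SG can have poor equilibria, so one looks for learning rules that select an efficient one. In repeated games, log-linear learning is the classical rule of this kind [3], [4].

Unlu and Sayin [1] carried this rule to identical-interest SGs. Their agents freeze a Q-function estimate for an episode, run log-linear learning at each state, and then perform a step of value iteration using the observed play. The main theorem of [1] says that the estimates approach the optimal Q-function. A second theorem allows the agents to revise their actions independently.

A proof faces two difficulties: *i)* the Markov chain of action profiles changes from episode to episode, and *ii)* under independent revisions, its stationary distribution has no convenient formula. For the first, [1] invokes the ergodic theorem, which concerns a single fixed chain. For the second, it develops a coupling argument.

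We avoid both difficulties by never asking whether a chain converges. Counting visits shows that the empirical distribution of an episode is almost invariant. A cut argument shows that any almost invariant vector is almost Gibbs. Independent revisions only add a term of order $\omega$, the revision probability, to the invariance defect.

One correction to the statement is unavoidable. If the episodes grow very slowly, infinitely many of them are spent at an inefficient equilibrium, and the almost sure claims of [1] are false. We identify the exact growth condition they need. We also sharpen the error bounds, and show that the independent dynamics incur no additional error once $\omega$ is small.

The closest later work is by Donmez, Unlu and Sayin [5], who treat a non-episodic variant by coupling it to a process with frozen estimates. The argument of [1] could be completed by combining a concentration inequality that is uniform over the chains, such as [6], with a perturbation bound for stationary distributions, such as the log-Sobolev bound of [7]. Our proof needs neither.

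The ingredients have clear precedents. We take from [1] the contraction step, the entropy bound, and the splitting of the independent kernel by the number of revising agents. Proving almost invariance by a martingale is an idea of Breiman [8]. The cut argument adapts the fact that no edge of an electrical network carries more than the total current; see [9, Ch. 9] for the network viewpoint. Almost stationary distributions of reversible chains are studied for other purposes in [10]. The last step in the proof of Theorem 2 is the familiar action-gap argument of dynamic programming.

Sections II and III recall the model and the dynamics. Section IV states the results and Section V proves them. Section VI gives the counterexample, and Section VII concludes. The appendix contains the cut argument.

## II. IDENTICAL-INTEREST STOCHASTIC GAMES

There are $n$ agents, a finite state set $S$, and a finite set $A=A^1\times\dots\times A^n$ of action profiles. If profile $a$ is played at state $s$, every agent receives $r(s,a)$, and the next state is $s'$ with probability $p(s'|s,a)$. Payoffs are discounted by $\gamma\in[0,1)$. The optimal Q-function and value function are the unique solution of

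$$
Q_*(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)\,v_*(s'),\qquad v_*(s)=\max_a Q_*(s,a). \tag{1}
$$

Following [1], the SG is called *irreducible* if $\underline p:=\min_{s,a,s'}p(s'|s,a)>0$.

## III. EPISODIC (INDEPENDENT) LOGIT-Q LEARNING

The stages are divided into consecutive episodes $T_1,T_2,\dots$ of deterministic lengths $L_1,L_2,\dots$. Throughout episode $t$ the agents use an estimate $Q_t$, starting from $Q_1=r$.

Play at the first visit to a state is arbitrary. At any later visit to $s$, let $\alpha$ be the profile played at the previous visit to $s$. Each *revising* agent $i$ independently draws an action $b^i$ with probability proportional to $\exp(Q_t(s,b^i,\alpha^{-i})/\tau)$, where $\tau>0$. The other agents repeat their actions. There are two ways to choose who revises:

- **Algorithm 1 (logit-Q).** One agent, chosen uniformly, revises.
- **Algorithm 2 (independent logit-Q).** Each agent revises independently with probability $\omega\in(0,1]$.

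Write $P_{t,s}$ and $\hat P_{t,s}$ for the respective transition matrices on $A$.

Let $c_t(s)$ count the visits to $s$ in episode $t$, and let $\eta_{t,s}$ be the empirical distribution of the profiles played at these visits. If $c_t(s)=0$, let $\eta_{t,s}$ be any distribution. The value estimate is formed by one of two schemes:

- **Average value update.** $v_t(s)=\sum_a\eta_{t,s}(a)Q_t(s,a)$.
- **Frequent value update.** $v_t(s)$ is the mean of $Q_t(s,b)$ over the maximizers $b$ of $\eta_{t,s}$.

The next episode uses

$$
Q_{t+1}(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)\,v_t(s'). \tag{2}
$$

By (1), and by induction in (2), $|Q_*|$ and $|Q_t|$ are at most $\overline Q:=\max|r|/(1-\gamma)$. The Gibbs distribution of each stage game is therefore bounded below:

$$
\mu_{t,s}(a):=\frac{e^{Q_t(s,a)/\tau}}{\sum_b e^{Q_t(s,b)/\tau}}\ \ge\ \beta:=\frac{e^{-2\overline Q/\tau}}{|A|}. \tag{3}
$$

## IV. MAIN RESULTS

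Let $\delta_t:=\max_{s,a}|Q_t(s,a)-Q_*(s,a)|$, and consider the growth condition

$$
\sum_t e^{-cL_t}<\infty\quad\text{for every }c>0. \tag{G}
$$

It holds whenever $L_t/\log t\to\infty$, and in particular for the schedule $L_t\propto t^2$ of [1].

Throughout, **$o(1)$ denotes a random sequence that tends to $0$ in probability and, if (G) holds, with probability 1.** Thus, under (G), a bound $\delta_t\le c+o(1)$ means that $\limsup_t\delta_t\le c$ with probability 1.

**Theorem 1.** *Let the agents run Algorithm 1 in an irreducible identical-interest SG, with $L_t\to\infty$.*

*(i) Under the average value update,*
$$
\delta_t\le\frac{\gamma\,\tau\log|A|}{1-\gamma}+o(1).
$$

*(ii) Under the frequent value update, $\delta_t=o(1)$.*

These are the bounds of [1, Theorem 1], with (i) improved by a factor $\gamma$. For the independent dynamics, put $\Lambda(\omega):=n^2(n-1)\omega/\beta^2$.

**Theorem 2.** *Let the agents run Algorithm 2 in an irreducible identical-interest SG, with $L_t\to\infty$.*

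*(i) Under the average value update,*
$$
\delta_t\le\frac{\gamma\,(1+\Lambda(\omega))\,\tau\log|A|}{1-\gamma}+o(1).
$$

*(ii) Under the frequent value update,*
$$
\delta_t\le\frac{\gamma\,\tau\log(1+\Lambda(\omega)/\beta)}{1-\gamma}+o(1).
$$
*Moreover, there is $\omega_o>0$, depending only on the game and $\tau$, such that $\delta_t=o(1)$ whenever $\omega\le\omega_o$.*

The bounds in [1, Theorem 2] have the form $(\tau\log|A|+H(\omega))/(1-\gamma)$ and $\tau M(\omega)/(1-\gamma)$, where $H(\omega)=\mathcal O(\omega^n)$ and $M(\omega)\to0$ as $\omega\to0$. Theorem 2 gives bounds of this form for every $\omega$. We may take $H=0$ when $\gamma(1+\Lambda(\omega))\le1$, and $M=0$ when $\omega\le\omega_o$. So for small $\omega$, the regime in which [1] derives its expressions, no nonnegative choice of $H$ and $M$ is stronger.

We do not reproduce those particular expressions, since they cannot be valid in general. With two agents, two actions each, positive payoffs and large $\tau$, the quantity $1-\lambda(\omega)$ of [1] is negative. This makes $H$ negative, and $M$ negative or undefined.

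Finally, the almost sure conclusions fail for every schedule that violates (G).

**Proposition 3.** *Suppose that $L_t\to\infty$ but (G) fails, as for $L_t=\lceil\log(t+1)\rceil$. Fix $\tau>0$ and $\gamma\in(0,1)$. For every sufficiently large $R$, there is a one-state team with two agents and two actions each in which*
$$
\limsup_{t\to\infty}\delta_t\ge\gamma R\quad\text{with probability }1.
$$
*This holds for both algorithms, both update schemes, and every $\omega$.*

## V. PROOFS OF THEOREMS 1 & 2

Besides the Borel–Cantelli lemma, we use only the Azuma–Hoeffding inequality [11]: martingale differences $X_1,\dots,X_L$ with $|X_k|\le1$ satisfy
$$
\Pr\Big(\Big|\sum_k X_k\Big|\ge\epsilon L\Big)\le2e^{-\epsilon^2L/2}\qquad\text{for all }\epsilon>0.
$$
For distributions on $A$, write $\|\eta-\nu\|:=\max_{B\subseteq A}|\eta(B)-\nu(B)|\le1$.

**Tracking error.** Let $e_t(s):=\max_aQ_t(s,a)-v_t(s)\ge0$. Subtracting (1) from (2) gives

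$$
\delta_{t+1}\le\gamma\max_s|v_t(s)-v_*(s)|\le\gamma\delta_t+\gamma\max_se_t(s). \tag{4}
$$

For any constant $c\ge0$,

$$
\delta_{t+1}\le\gamma\delta_t+\gamma c+o(1)\quad\Longrightarrow\quad\delta_t\le\frac{\gamma c}{1-\gamma}+o(1). \tag{5}
$$

Indeed, $m$ iterations give $\delta_{t+m}\le2\overline Q\gamma^m+\gamma c/(1-\gamma)+o(1)$, and $m$ is arbitrary. It therefore suffices to bound $e_t(s)$.

**Almost invariance.** Let $K_{t,s}$ be $P_{t,s}$ or $\hat P_{t,s}$, according to the algorithm. We claim that

$$
\|\eta_{t,s}-\eta_{t,s}K_{t,s}\|=o(1)\qquad\text{for every }s. \tag{6}
$$

Let $\mathcal F_k$ be the history up to and including the state $s_k$ of stage $k$, before the profile $a_k$ is chosen. For $\mathcal F_{k+1}$-measurable indicators $I_k$, Azuma–Hoeffding and Borel–Cantelli give

$$
\sum_{k\in T_t}I_k=\sum_{k\in T_t}\mathrm E[I_k\mid\mathcal F_k]+L_t\,o(1). \tag{7}
$$

This is the only place where the episode lengths matter. Taking $I_k=\mathbf 1\{s_{k+1}=s\}$ shows that $c_t(s)/L_t\ge\underline p-o(1)$.

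Next take $I_k=\mathbf 1\{s_k=s,\ a_k\in B\}$ for a set $B\subseteq A$. The left side of (7) is $c_t(s)\eta_{t,s}(B)$. Let $b_1,\dots,b_N$, where $N=c_t(s)$, be the profiles played at $s$ during the episode. The conditional expectation is zero away from $s$. It lies in $[0,1]$ at the first of these visits, and equals $K_{t,s}(b_{j-1},B)$ at the $j$th visit for $j\ge2$. Hence the sum on the right of (7) is within $1$ of
$$
\sum_{j=1}^NK_{t,s}(b_j,B)=c_t(s)\,(\eta_{t,s}K_{t,s})(B).
$$
Dividing by $L_t$ and using $c_t(s)/L_t\ge\underline p-o(1)$ proves (6), as there are finitely many sets $B$.

**From almost invariant to almost Gibbs.** The following deterministic inequality is proved in the appendix.

**Lemma 4.** *Let $P=P_{t,s}$ and $\mu=\mu_{t,s}$. Every distribution $\eta$ on $A$ satisfies*
$$
\max_a\left|\frac{\eta(a)}{\mu(a)}-1\right|\le\frac{n^2}{\beta^2}\,\|\eta-\eta P\|.
$$

Let $\rho_t:=\max_{s,a}|\eta_{t,s}(a)/\mu_{t,s}(a)-1|$. We bound $e_t(s)$ in terms of $\rho_t$, dropping the subscripts of $\eta$ and $\mu$. If $a^*$ maximizes $Q_t(s,\cdot)$, the loss from playing $a$ is
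$$
g(a):=Q_t(s,a^*)-Q_t(s,a)=\tau\log\frac{\mu(a^*)}{\mu(a)}\ \ge 0.
$$

*(i) Average value update.* Since $\mu(a^*)\le1$ and the entropy of $\mu$ is at most $\log|A|$,

$$
e_t(s)=\sum_a\eta(a)g(a)\le(1+\rho_t)\,\tau\sum_a\mu(a)\log\frac1{\mu(a)}\le(1+\rho_t)\,\tau\log|A|. \tag{8}
$$

*(ii) Frequent value update.* Let $b$ maximize $\eta$. If $b\ne a^*$, then $\eta(b)\ge\eta(a^*)$ gives
$$
\mu(a^*)-\mu(b)\le\rho_t\big(\mu(a^*)+\mu(b)\big)\le\rho_t.
$$
Dividing by $\mu(b)\ge\beta$, we get

$$
g(b)\le\tau\log(1+\rho_t/\beta). \tag{9}
$$

This also holds if $b=a^*$. As $e_t(s)$ is a mean of such values $g(b)$, it obeys the same bound.

**Algorithm 1.** By (6) and Lemma 4, $\rho_t=o(1)$. Inserting (8) or (9) in (4) and applying (5) proves Theorem 1. ∎

**Algorithm 2.** Let $u>0$ be the probability that some agent revises, and let $\theta$ be the conditional probability that more than one does. Conditioning on the lowest-indexed reviser shows that $\theta\le(n-1)\omega$. A lone reviser is uniformly distributed, so
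$$
\hat P=(1-u)I+u\big[(1-\theta)P+\theta E\big]
$$
for some stochastic matrix $E$. Consequently,
$$
\eta-\eta P=u^{-1}(\eta-\eta\hat P)+\theta\,(\eta E-\eta P).
$$
By (6), $\|\eta-\eta P\|\le(n-1)\omega+o(1)$, and Lemma 4 gives $\rho_t\le\Lambda(\omega)+o(1)$. Both displayed bounds of Theorem 2 now follow from (8), (9), (4) and (5).

It remains to prove exact convergence for small $\omega$. Choose $\Delta>0$ such that each difference $v_*(s)-Q_*(s,a)$ is either $0$ or at least $\Delta$. By (9) and the bound just proved, every most frequent profile $b$ at $s$ satisfies
$$
v_*(s)-Q_*(s,b)\le2\delta_t+g(b)\le\frac{1+\gamma}{1-\gamma}\,\tau\log\big(1+\Lambda(\omega)/\beta\big)+o(1).
$$
Choose $\omega_o$ so that the constant on the right is at most $\Delta/2$ for $\omega\le\omega_o$. Outside an event whose indicator is $o(1)$, all such $b$ then have $Q_*(s,b)=v_*(s)$, and so $|v_t(s)-v_*(s)|\le\delta_t$. On that event, the difference is at most $2\overline Q$. The first inequality in (4) therefore gives $\delta_{t+1}\le\gamma\delta_t+o(1)$, and (5) with $c=0$ proves Theorem 2. ∎

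## VI. AN EXAMPLE WITH SLOWLY GROWING EPISODES

We prove Proposition 3. Pick $c>0$ with $\sum_te^{-cL_t}=\infty$, and take any $R>0$ with $(1+e^{-R/\tau})^{-2}\ge e^{-c}$. Consider the one-state team with $A^1=A^2=\{0,1\}$ and
$$
r(1,1)=2R,\qquad r(0,0)=R,\qquad r(0,1)=r(1,0)=0.
$$
Here $v_*=2R+\gamma v_*$ and $Q_t=r+\gamma v_{t-1}$, with $v_0:=0$. By induction, $v_t\le v_*$. Since $Q_t-r$ is constant on $A$, the transition matrix of play does not depend on $t$.

Under either algorithm, play moves from any profile to $(0,0)$ in two stages with probability at least some $\epsilon>0$. It then stays there with probability at least $e^{-c}$ per stage.

Call an episode *bad* if $(0,0)$ is played at all of its stages except possibly the first. For large $t$, episode $t$ is bad with probability at least $\epsilon e^{-cL_t}$, conditionally on the earlier episodes. Since $\prod_{t\ge N}(1-\epsilon e^{-cL_t})=0$ for every $N$, infinitely many episodes are bad with probability 1.

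In a bad episode with $L_t\ge3$, both update schemes give
$$
v_t\le R+\frac R{L_t}+\gamma v_{t-1}\le v_*-R+\frac R{L_t}.
$$
Hence $\delta_{t+1}=\gamma(v_*-v_t)\ge\gamma R(1-1/L_t)$ infinitely often. ∎

For large $R$, this exceeds the bound $\tau\log4/(1-\gamma)$. So both parts of [1, Theorem 1] fail for such schedules, as do both parts of [1, Theorem 2] for small $\omega$.

## VII. CONCLUSIONS

The convergence of episodic logit-Q dynamics follows from the contraction of value iteration, a count of visits, and a cut inequality. The same three steps serve both revision rules and both update schemes. Divergent episode lengths suffice for the error bounds in probability. Among such schedules, (G) is necessary and sufficient for the bounds to hold almost surely in every irreducible team.

## APPENDIX: PROOF OF LEMMA 4

Call two profiles *neighbors* if they differ in exactly one coordinate. If $a$ and $b$ differ only in coordinate $i$, then
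$$
w(a,b):=\mu(a)P(a,b)=\frac{\mu(a)\mu(b)}{n\sum_{z\in A^i}\mu(z,a^{-i})}.
$$
This is symmetric in $a$ and $b$, and it is at least $\beta^2/n$ by (3). For all other pairs of distinct profiles, $w=0$.

Put $h:=\eta/\mu$. Given neighbors with $h(a)>h(b)$, take $B:=\{x:h(x)\ge h(a)\}$. Flows inside $B$ cancel, so
$$
\|\eta-\eta P\|\ \ge\ \eta(B)-(\eta P)(B)=\sum_{x\in B,\ y\notin B}w(x,y)\big(h(x)-h(y)\big)\ \ge\ \frac{\beta^2}{n}\big(h(a)-h(b)\big).
$$
The last inequality holds because every term is nonnegative and $(a,b)$ is one of the pairs.

Any two profiles are joined by at most $n$ steps between neighbors. Hence $\max h-\min h\le(n^2/\beta^2)\|\eta-\eta P\|$. Finally, $\sum_a\mu(a)h(a)=1$ gives $\min h\le1\le\max h$, and the lemma follows. ∎
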